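# Why an Exact Fix of DPO Must Learn the Reward, and How Many Variables It Takes

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can miss the policy of two-stage reinforcement learning with human feedback (RLHF) when the policy class cannot express the true reward. AuxDPO repairs this for large KL coefficients, but it adds enough auxiliary variables to represent every reward. We show that this cost is unavoidable. We determine the least number of parameters with which a training method can recover the RLHF policy on an open set of rewards. The result allows nonconvex losses, online and multi-stage training, any bounded batch size, any KL coefficient, and any semialgebraic reward class. Outside degenerate cases, the answer is the full dimension of the reward class, even if the policy has one parameter. In particular, AuxDPO has the optimal number of variables, and a variant of the same size is exact at every KL coefficient. The proof rests on the Ax–Schanuel theorem. We also give a quantitative lower bound for approximate recovery, and show that DPO's reward reduction persists for every sufficiently small per-comparison method.

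## 1 Introduction

Two-stage RLHF fits a reward model to pairwise preferences and then optimizes a policy against it. DPO (Rafailov et al., 2023) promises the same policy without the reward model. Its derivation assumes that the policy class contains every conditional distribution.

Gopalan, Ray Chowdhury and Banerjee (2025) examined what happens for a $d$-parameter class. They showed that DPO becomes a misspecified estimator, which can lower the expected reward even on unlimited clean data. Their remedy, AuxDPO, adds auxiliary variables along the null space of a policy-gradient matrix. It approximately recovers the RLHF policy when the KL coefficient $\beta$ is large.

With $m$ prompt–response pairs, that null space has dimension $m-d$. The policy and the auxiliary variables together therefore form a complete reward table. Yet the RLHF policy is described by only $d$ numbers. Could a better loss find them with a handful of auxiliary variables? Could on-policy sampling, a small critic, or a loss that couples many comparisons do so? In short, can DPO be fixed while remaining direct?

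We answer these questions with the following results.

1. **The exact count.** The least number of parameters of an exact method equals the least number of *integer* combinations of reward differences that locally determine the RLHF policy (Theorem 2). For a $p$-dimensional linear reward class, this number is $p$ unless some reward direction has no effect on the policy. It is also $p$ for generic translates of nonlinear classes such as ReLU networks (Corollary 3). Whenever it is $p$, the stationarity equations of an exact method determine a generic reward up to finitely many choices.

2. **AuxDPO has optimal size.** For unrestricted rewards and almost every log-linear policy class, exactly $m-|\mathcal S|-d$ auxiliary variables are needed, where $\mathcal S$ is the set of prompts. Letting AuxDPO's constraint move with the policy attains this count at every $\beta$ (Proposition 4).

3. **Approximate fixes are also large.** For a fixed number of labels per loss term, reaching a small constant accuracy on a simple $N$-dimensional reward class takes $\Omega(N)$ bits, even for a one-parameter policy (Theorem 5). If the method cannot choose the comparison frequencies, it can be made to lower the reward (Proposition 6).

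**Related work.** Earlier negative results concern particular algorithms. Besides the example of Gopalan et al. (2025), Shi et al. (2025) give environments in which DPO and an online variant are strictly worse than RLHF. Positive results give the learner a full reward parameterization. Swamy et al. (2025) assume isomorphic reward and policy classes. The single-stage method of Xu et al. (2026) optimizes over all $Q$-functions that satisfy a Bellman constraint. Our lower bounds explain why exact guarantees come with parameterizations this large.

Counting the parameters that a loss needs is the subject of elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021) and of convex calibration dimension (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). These theories use the convexity of the level sets of one-observation losses, as do Theorem 5(ii) and Proposition 6. The closest work to Theorem 2 is that of Casalaina-Martin et al. (2017). They observed that multi-observation losses have algebraic level sets, and used this to rule out one-dimensional reports for certain properties. We start from their observation and obtain an exact count for states of arbitrary dimension.

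Our main tool is the theorem of Ax (1971), whose proof already contains the transversality idea in Lemma 7. Marcotte and Bruna (2026) apply Ax's theorem to a different question, interpolation by attention networks. Theorem 5(i) borrows three ideas from multiparty communication: the Cauchy–Schwarz bound of Babai et al. (1992), the splitting of low-degree polynomials of Håstad and Goldmann (1991), and the multiplicativity of box norms (Viola and Wigderson, 2008).

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite sets of prompts and responses, with $m=|\mathcal S||\mathcal A|$. The prompt distribution $\rho$ and the base policy $\pi_0$ have full support. Labels are independent and follow the Bradley–Terry–Luce (BTL) model
$$P_{s,a,a'}(r)=\sigma\big(r(s,a)-r(s,a')\big),\qquad \sigma(t)=1/(1+e^{-t}).$$
Per-prompt shifts of $r$ do not matter. We fix a response $a_0$ and shift every reward so that $r(s,a_0)=0$. Rewards are then vectors in $\mathbb R^M$, where $M=m-|\mathcal S|$.

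We identify a policy $\pi$ with the vector $\mu_\pi=(\rho(s)\pi(a|s))_{s,\,a\ne a_0}$. Given a policy class $\Pi$ and $\beta>0$, put
$$J(\pi;r)=\langle\mu_\pi,r\rangle-\beta\,\mathrm{KL}(\pi\|\pi_0),\qquad \Phi(r)=\sup_{\pi\in\Pi}J(\pi;r),$$
where KL is averaged over $\rho$. A maximizer is an *RLHF policy*. We call $r$ *regular* if, near $r$, the supremum is attained and $\Phi$ is analytic.

**Tameness.** Counting real parameters requires excluding space-filling curves. A set or map is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This covers everything built in finitely many steps from polynomials, $\exp$, $\log$, analytic functions on compact boxes, inequalities and real quantifiers. Softmax and ReLU networks are tame. We use two standard facts (van den Dries and Miller, 1994; van den Dries, 1998).

- The domain of a tame map splits into finitely many connected tame analytic manifolds, called cells, on each of which the map is analytic. The dimension of the domain is the largest dimension of a cell.
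- A tame family of nonempty sets has a tame selection.

**Lemma 1 (RLHF equivalence classes at every $\beta$).**

(a) *A regular reward $r$ has a unique RLHF policy, namely $\Gamma(r):=\nabla\Phi(r)$. If this policy is also optimal for $r'$, then $d\Gamma_r(r'-r)=0$.*

(b) *If $\Pi$ is compact and tame, almost every reward is regular.*

(c) *Let $\Pi=\{\pi_\theta:\theta\in\mathbb R^d\}$ be analytic in $\theta$, with $\pi_{\theta_0}=\pi_0$. Suppose the Fisher information at $\theta_0$ is nonsingular, and $\mathrm{KL}(\pi_\theta\|\pi_0)$ is bounded away from zero outside each neighborhood of $\theta_0$. Then all rewards with $\|r\|<c\beta$ are regular, for some $c>0$ independent of $\beta$.*

Part (a) is an exact counterpart of the linearized equivalence classes of Gopalan et al. (2025). Part (c) covers their large-$\beta$ regime.

**Reward classes.** A *patch* of dimension $p$ is a nonempty, connected, relatively open, semialgebraic subset of the nonsingular points of an irreducible $p$-dimensional real algebraic set. Up to a set of smaller dimension, every $p$-dimensional semialgebraic class is a finite union of such patches. Examples are tabular, linear, low-rank and ReLU-network reward models.

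**Methods.** A *method* consists of a state set $Z$, an arbitrary output map $z\mapsto\pi_z\in\Pi$, and a function $G(z,r)$. For each $z$, every component of $G(z,\cdot)$ must be a polynomial of degree at most $B$ in the probabilities $P_{s,a,a'}(r)$.

This is the form of the expected result of any procedure that, given $z$, requests at most $B$ labels and returns a loss or an update. The procedure may choose its pairs randomly and adaptively, and may repeat them. Averaging over a minibatch does not increase $B$. There are two kinds of method.

- In a *loss method*, $G$ is scalar, and the solutions for $r$ are the global minimizers of $G(\cdot,r)$. DPO and population AuxDPO are loss methods with $B=1$.
- In an *equation method*, $G$ is a vector, and the solutions are its zeros. This describes stationary points, min–max training, online updates with stop-gradients, and multi-stage pipelines.

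A method is *tame* if $Z$ and the coefficients of $G$, as functions of $z$, are tame. Its *size* is $\dim Z$, which is at most its number of trainable parameters. It is *exact* on a set of rewards if, for each of them, a solution exists and every solution outputs the RLHF policy. We may replace $Z$ by any tame subset, so exactness within one basin is enough for the lower bound of Section 3.

## 3 Exact Alignment Requires a Reward Model

### 3.1 The Exact Count

Fix a $p$-dimensional patch $W$ of regular rewards. Define its *contrast number*
$$\kappa(W)=\min\big\{k:\ \text{for some }U\in\mathbb Z^{k\times M},\ \Gamma(r)\text{ is a function of }Ur\text{ on a nonempty open subset of }W\big\}.$$
Some $p$ coordinates of $r$ form a local chart of $W$, so $\kappa(W)\le p$.

Call $r\in W$ *generic* if, for every integer matrix $U$, the linear maps $U$ and $(U,d\Gamma_r)$ on the tangent space $T_rW$ have the largest ranks they attain over $W$. Each of these countably many conditions fails on a proper analytic subset of $W$. So almost every reward in $W$ is generic.

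**Theorem 2 (The size of an exact fix).**

(i) *Every tame method that is exact on a nonempty open subset of $W$ has size at least $\kappa(W)$, whatever its value of $B$. Some convex loss method of size $\kappa(W)$ is exact on such a subset.*

(ii) *Suppose $\kappa(W)=p$. In every equation method that is exact on $W$, tame or not, each state is a solution for only finitely many generic rewards.*

The obstruction is a conflict between two geometries. The rewards for which a given state solves the training equations form a set that is algebraic in $e^r$. The rewards that share an RLHF policy lie in a set that is affine in $r$. The Ax–Schanuel theorem lets the first fit inside the second only through integer relations.

Say that $v\neq0$ is *irrelevant* on a set of regular rewards if $d\Gamma_r v=0$ at all of its points.

**Corollary 3 (The whole reward is needed).**

(a) *If $W$ is open in a linear class $V$ and no $v\in V$ is irrelevant on $W$, then $\kappa(W)=\dim V$.*

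(b) *Let $O\subseteq\mathbb R^M$ be a connected open set of regular rewards with no irrelevant direction. For every $p$-dimensional patch $W_0$ and almost every $u$ with $W_0+u\subseteq O$, we have $\kappa(W_0+u)=p$.*

(c) *In the setting of Lemma 1(c), suppose the vectors $\mu_{\pi_\theta}$ lie in no affine hyperplane. Then the ball $\|r\|<c\beta$ has no irrelevant direction. These hypotheses hold for log-linear classes with almost every choice of features, for each $1\le d\le M$.*

Under (c), an exact tame method with state $(\theta,\delta)$ needs at least $M-d$ auxiliary variables $\delta$. This holds even if it is only required to work on an arbitrarily small ball around a realizable reward. The three-response example of Gopalan et al. (2025) also satisfies (c). No tame loss in its single policy parameter is exact, under any sampling scheme or batch size.

**Remark (Why integers appear).** Take two responses per prompt, with $\pi_\theta(a_1|s)=\sigma(\theta)$ and $\theta_0=0$. The RLHF parameter is $\sum_s\rho(s)r(s,a_1)/\beta$. It is a function of $Ur$ exactly when $\rho$ lies in the row space of $U$. Hence $\kappa$ is the dimension over $\mathbb Q$ of the span of the numbers $\rho(s)$. This is $|\mathcal S|$ for almost every $\rho$, but $1$ for uniform $\rho$. Theorem 5 shows that, at finite precision, a method with small $B$ cannot exploit this exception.

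### 3.2 AuxDPO Has Optimal Size

Consider a smooth class of full-support policies $\pi_\theta$, $\theta\in\mathbb R^d$. Let $r^\beta_\theta=\beta\log(\pi_\theta/\pi_0)$ be the implicit reward, and let $A_\theta=\nabla_\theta\mu_{\pi_\theta}\in\mathbb R^{d\times M}$. AuxDPO fits $r_\theta^\beta+\delta$ to the preferences by logistic loss, subject to $A_{\theta_0}\delta=0$. We replace this constraint by
$$\delta\in\mathcal N_\theta:=\big\{\delta\in\mathbb R^M:\ \langle\mu_\pi-\mu_{\pi_\theta},\delta\rangle\le\beta\,\mathrm{KL}(\pi\|\pi_\theta)\ \text{ for all }\pi\in\Pi\big\}.$$

**Proposition 4 (Exact AuxDPO).** *Suppose that the compared pairs connect the responses of each prompt, and that an RLHF policy exists. For every $\beta>0$, the minimizers of the population AuxDPO loss under $\delta\in\mathcal N_\theta$ output exactly the RLHF policies. Moreover, $\mathcal N_\theta\subseteq\ker A_\theta$.*

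When $A_\theta$ has rank $d$, this method uses $M-d$ auxiliary dimensions. So does the original AuxDPO, once per-prompt shifts are removed. The count matches Corollary 3. The constraint contains the policy optimization stage of RLHF, so we claim optimal size only, with no computational saving.

## 4 The Limits of Approximate Fixes

### 4.1 An Error Floor Under Any Sampling Scheme

Let $E_1,\dots,E_N\subseteq\mathcal S\times\mathcal A$ be events, no two of which involve the same prompt. Consider the $N$-dimensional linear reward class
$$r_t=\sum_{j}t_j\mathbf 1_{E_j},\qquad t\in[0,2]^N.$$
Here $t_j$ is the value of some attribute of a response on topic $j$.

Let the policy class be smoothly parameterized. We assume that at each parameter $\theta$ that the method can output, there is a unit vector $e$ with
$$\big\langle e,\nabla_\theta\Pr\nolimits_{\rho,\pi_\theta}(E_j)\big\rangle\ge\gamma/N>0\qquad\text{for all }j.\tag{1}$$
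A state is *$\varepsilon$-accurate* for $r$ if its output satisfies $\|\nabla_\theta J(\pi_\theta;r)\|\le\varepsilon$. When $J$ is $L$-smooth on $\mathbb R^d$, an output that is not $\varepsilon$-accurate loses at least $\varepsilon^2/(2L)$ in value.

**Theorem 5 (Approximate fixes are large).** *Assume (1), and let $Z$ be finite.*

(i) *Consider an equation method with $q$ equations, scaled so that $\|G(z,r_t)\|_\infty\le1$. Let $N\ge2^{B+4}$ and $0<\eta\le1$. Suppose that for every $t$, some state has $\|G(z,r_t)\|_\infty\le\eta$, and every state with $\|G(z,r_t)\|_\infty\le2\eta$ is $\varepsilon$-accurate. Then*
$$\log|Z|+(B+1)\,q\log\frac{4^{B+1}}{\eta}\ \ge\ \frac{N}{2^{B+3}}\,\log\frac{\gamma}{22\cdot120^{B+1}\,\varepsilon}.$$

(ii) *Consider a loss method with $B=1$ whose minimizers are $\varepsilon$-accurate for every $t$. Then*
$$\log|Z|\ge\frac N2\log\frac{\gamma}{1500\,\varepsilon}.$$

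For an example, take $N$ equally likely prompts, and let $E_j$ have base probability $1/2$ at prompt $j$. Put $\pi_\theta\propto\pi_0\exp(\theta\mathbf 1_{\cup_j E_j})$. Then $\partial_\theta J=\sigma'(\theta)(\bar t-\beta\theta)$, where $\bar t$ is the mean of the $t_j$. For $\beta\ge1$ and outputs in $[0,2/\beta]$, condition (1) holds with $\gamma=0.1$. We draw three conclusions.

1. The task is to learn one scalar. Even so, a method with $D$ parameters of $b$ bits each, $D$ equations and tolerance $2^{-b}$ needs $Db=\Omega_B(N)$ to reach a small constant accuracy.

2. The dependence on $N$ is nearly sharp. A rounded table of the $\sigma(t_j)$ has $O(N\log(1/\varepsilon))$ bits, which matches (ii). It solves $N$ equations with tolerance of order $\varepsilon/N$, which matches (i) up to a factor $\log N$ for fixed $B$.

3. The accuracy threshold must shrink exponentially in $B$. Labeling a pair $B$ times gives an unbiased estimate of any degree-$B$ polynomial in $\sigma(t_j)$. Such polynomials approximate $t_j$ on $[0,2]$ to within $e^{-\Omega(B)}$.

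### 4.2 Reward Reduction Is Not Specific to DPO

Now let the comparison frequencies be imposed on the method. It suffices to use the $M$ pairs $e=(s,a,a_0)$, which identify the reward and have win probabilities $\sigma(r_e)$. A *per-comparison method* with $D$ equations has the form
$$G(z,r)=\sum_e n_e\big[\sigma(r_e)\,g_e^+(z)+\sigma(-r_e)\,g_e^-(z)\big],\qquad g_e^\pm(z)\in\mathbb R^D.$$
The frequencies $n_e>0$ sum to one, and the $g_e^\pm$ do not depend on them. The gradient of any differentiable per-comparison loss with $D$ parameters has this form. If the loss is convex, the solutions are its global minimizers.

**Proposition 6 (Reversal for every small method).** *Let $z$ be a solution for the reward $-r$ under some frequencies. There is a set $T$ of at most $2D$ pairs with the following property. For every $\xi>0$, under suitable positive frequencies, $z$ is also a solution for a reward $r'$ that equals $r$ off $T$ and satisfies $|r'_e+r_e|\le\xi$ on $T$.*

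*Proof.* Let $h_e=\sigma(-r_e)g_e^++\sigma(r_e)g_e^-$, so that $\sum_e n_eh_e=0$. Choose a set $T_1$ of at most $D$ pairs whose vectors $g_e^\pm$ span the space spanned by all the $g_e^\pm$. By Carathéodory's theorem, $-\sum_{e\in T_1}n_eh_e$ is a positive combination of at most $D$ of the other $h_e$. Let $T$ consist of these pairs and $T_1$. A positive combination of the $h_e$ over $T$ then vanishes.

Give each pair outside $T$ the reward $r_e$ and a small frequency $\alpha$. The resulting $O(\alpha)$ term can be cancelled by $O(\alpha)$ changes to the coefficients of $g_e^\pm$ for $e\in T_1$. For small $\alpha$, both coefficients of each such pair remain positive. Their sum is its new frequency, and their log-ratio is its new reward, which is within $\xi$ of $-r_e$. Finally, normalize the frequencies. ∎

Suppose $\pi_z$ raises the expected value of $-r$ by $g>0$ over the base policy. Then
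$$\langle\mu_{\pi_z}-\mu_{\pi_0},r'\rangle\le-g+2D\,(2\|r\|_\infty+\xi)\,\|\mu_{\pi_z}-\mu_{\pi_0}\|_\infty .$$
If both policies give each prompt–response pair probability at most $C/m$, this is negative for small $\xi$ whenever $D<gm/(4C\|r\|_\infty)$. A method of that size which helps on one clean dataset has a harmful solution on another.

**Remark (Scope).** All our results concern unlimited data and a fixed method that must work across a set of rewards.

- Theorem 2 needs a bound on the labels per update. Sampling a pair until both outcomes occur gives an unbiased estimate of its log-odds, by inverse binomial sampling (DeGroot, 1959).
- Theorem 5 allows fresh randomness in each update. It does not cover a loss that is drawn once at random and only has to succeed with high probability for each reward. We do not know whether its factor $2^{-B}$ in front of $N$ is necessary.
- Reward networks with softmax layers are not semialgebraic. Theorem 2 applies to their semialgebraic subclasses, such as those obtained by varying the last layer.

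## A Missing Proofs

### A.1 Proof of Lemma 1

**Part (a).** The function $\Phi$ is convex, and $\mu_\pi$ is a subgradient at $r$ whenever $\pi$ is optimal for $r$. Hence $\mu_\pi=\nabla\Phi(r)$. Since $J$ is affine in the reward, a policy that is optimal at $r$ and $r'$ is optimal on the segment between them. So $\Gamma$ is constant on an initial piece of that segment.

**Part (b).** The supremum is attained and $\Phi$ is tame. It is therefore analytic on finitely many open cells whose union has a null complement.

**Part (c).** By scaling, take $\beta=1$. For small $r$, all near-maximizers lie in a small ball around $\theta_0$ on which $J$ is strongly concave in $\theta$. The implicit function theorem gives a maximizer that is analytic in $r$. ∎

### A.2 Proof of Theorem 2

Exponentials and logarithms of vectors are coordinatewise. We use the following result.

**Ax–Schanuel theorem (Ax, 1971).** *Let $y_1,\dots,y_l$ be real-analytic functions on a connected analytic manifold, no nontrivial rational combination of which is constant. Then the field $\mathbb R(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ has transcendence degree over $\mathbb R$ at least $l$ plus the generic rank of the Jacobian of $y$.*

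We also use standard facts about an irreducible real algebraic set of dimension $w$ in $\mathbb R^n$ (Bochnak et al., 1998, §§2.8, 3.3). Its function field has transcendence degree $w$. The Jacobian of generators of its ideal has maximal rank $n-w$. The points where this rank is attained, called nonsingular, form a relatively open analytic manifold of dimension $w$.

Let $V$ be the algebraic set in which the patch $W$ is open.

**Lemma 7.** *Let $W'\subseteq W$ be open, let $Y\subseteq\mathbb R^M$ be algebraic, and put $X=\{r\in W':e^r\in Y\}$. Let $X_0\subseteq X$ be a connected analytic submanifold that contains a generic reward. Let $h$ be the smallest linear subspace defined over $\mathbb Q$ that contains $X_0-X_0$. Then some generic $r\in X_0$ satisfies*
$$T_rW\cap h\subseteq\operatorname{span}(X-X).$$

*Proof.* Assume $l=\dim h\ge1$, since otherwise there is nothing to prove. Let $H$ be the translate of $h$ that contains $X_0$. Let $\mathcal G\subseteq\mathbb R^{2M}$ be the Zariski closure of the graph $\{(r,e^r):r\in X_0\}$, and put $w=\dim\mathcal G$. The set $\mathcal G$ is irreducible, because the analytic functions on $X_0$ form an integral domain.

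Every polynomial identity on the graph holds on $\mathcal G$. So each $(r,x)\in\mathcal G$ with $x>0$ satisfies
$$r\in V\cap H\cap\operatorname{aff}(X),\qquad x\in Y,\qquad\log x\in H.\tag{2}$$
For the last claim, note that $\prod_ix_i^{u_i}$ is constant on the graph for every integer vector $u\perp h$.

Let $\mathcal G^\circ$ be the manifold of nonsingular points of $\mathcal G$ with $x>0$. By (2), the formula $\omega(r,x)=\log x-r$ defines a map $\mathcal G^\circ\to h$. Let $j$ be its largest rank.

**Step 1: choosing $r$.** Append the rows $dx_i-x_i\,dr_i$ to the Jacobian of generators of the ideal of $\mathcal G$. On $\mathcal G^\circ$, the enlarged matrix has rank $2M-w+\operatorname{rank}d\omega$.

At a point where $d\omega$ has rank $j$, choose a nonzero minor of size $2M-w$ of the Jacobian and a nonzero minor of size $2M-w+j$ of the enlarged matrix. Their product is a polynomial that does not vanish identically on $\mathcal G$, and hence not on the graph. By analyticity it is nonzero at $(r,e^r)$ for almost every $r\in X_0$.

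Each genericity condition fails on an analytic subset of $X_0$, which is proper by hypothesis. So almost every point of $X_0$ is generic. We may therefore fix a generic $r\in X_0$ such that $g=(r,e^r)$ lies in $\mathcal G^\circ$ and $\omega$ has constant rank $j$ near $g$.

**Step 2: $d\omega_g$ is onto $h$.** Near $g$, the fiber $\omega^{-1}(0)$ is a connected analytic manifold of dimension $w-j$. It is the graph of the exponential over a manifold $X_1\subseteq H$, and $X_1$ contains a neighborhood of $r$ in $X_0$.

Choose $l$ reward coordinates that form a coordinate system on $H$. Their Jacobian on $X_1$ has rank $w-j$. No nontrivial rational combination of them is constant on $X_1$. Such a combination would be constant on $X_0$ by analytic continuation, contradicting the minimality of $h$.

The graph over $X_1$ lies in $\mathcal G$, so these coordinates and their exponentials generate a field of transcendence degree at most $w$. The Ax–Schanuel theorem gives $w\ge l+(w-j)$. Thus $j=l$.

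**Step 3: moving inside $X$.** Let $U$ be an integer matrix with kernel $h$. Since $r$ is generic, $U$ has constant rank on $W$ near $r$. So $W'\cap H$ is, near $r$, a manifold with tangent space $T_rW\cap h$.

Near $r$ the sets $V$ and $W'$ coincide. By (2), every tangent vector $(\dot r,\dot x)\in T_g\mathcal G$ therefore satisfies
$$\dot r\in T_rW\cap h\cap\operatorname{span}(X-X).\tag{3}$$

Define $\Psi:(W'\cap H)\times\mathcal G^\circ\to h$ by $\Psi(r',(r'',x))=\log x-r'$. At $(r,g)$ its differential is
$$d\Psi\big(v',(\dot r,\dot x)\big)=d\omega_g(\dot r,\dot x)+\dot r-v'.$$
By (3) we may take $v'=\dot r$, so Step 2 shows that $\Psi$ is a submersion there.

Given $v\in T_rW\cap h$, choose $(\dot r,\dot x)$ with $d\omega_g(\dot r,\dot x)=v$. Then $(v+\dot r,(\dot r,\dot x))$ lies in $\ker d\Psi$, so it is tangent to a curve in $\Psi^{-1}(0)$. Along this curve $e^{r'}=x\in Y$, which means $r'\in X$. Hence $v+\dot r\in\operatorname{span}(X-X)$. Together with (3), this gives $v\in\operatorname{span}(X-X)$. ∎

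**Lemma 8.** *Let an equation method be exact on an open set $W'\subseteq W$. Suppose $X_z=\{r\in W':G(z,r)=0\}$ contains a connected analytic submanifold $X_0$ through a generic reward. Then $\kappa(W)\le p-\dim X_0$.*

*Proof.* BTL probabilities are rational functions of $e^r$ with positive denominators. Clearing denominators puts $X_z$ in the form required by Lemma 7. Take $r$ and $h$ from that lemma. All rewards in $X_z$ have the RLHF policy $\pi_z$, so Lemma 1(a) gives
$$T_rX_0\subseteq T_rW\cap h\subseteq\operatorname{span}(X_z-X_z)\subseteq\ker d\Gamma_r.$$

Put $k=p-\dim(T_rW\cap h)$, so that $k\le p-\dim X_0$. From an integer matrix with kernel $h$, select $k$ rows whose common kernel in $T_rW$ is $T_rW\cap h$. Call the resulting matrix $U$.

Both $U$ and $(U,d\Gamma)$ have rank $k$ at $r$. Since $r$ is generic, they have rank $k$ near $r$ in $W$. Thus $d\Gamma$ vanishes along the fibers of $U$ there. These fibers are connected in a small submersion chart, so $\Gamma$ is a function of $Ur$ on that chart. Hence $\kappa(W)\le k$. ∎

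**Part (i), equation methods.** Let the method be exact on $W'$, which we may take to be semialgebraic. Choose a tame selection $\zeta(r)$ of solutions. Shrink $W'$ so that $\zeta$ is analytic with constant rank. This rank is at most $\dim Z$.

The fiber of $\zeta$ through a generic $r$ is locally an analytic manifold of dimension at least $p-\dim Z$, and it lies in $X_{\zeta(r)}$. Lemma 8 gives $\kappa(W)\le\dim Z$.

**Part (i), loss methods.** Split $Z$ into cells on which the coefficients of $G$ are analytic. Choose a tame selection $\zeta$ of minimizers. Shrink $W'$ so that $\zeta$ is continuous and takes values in one cell $C$.

For each $r$, the critical set of $G(\cdot,r)|_C$ is a finite union of connected cells, and $G(\cdot,r)$ is constant on each of them. So there are finitely many critical values. Let $\Delta(r)>0$ be the gap between the minimum and the next critical value, or $1$ if there is none. This function is tame, so we may shrink $W'$ to make it continuous.

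Fix $r_1\in W'$. By continuity, there are tame neighborhoods $C'$ of $\zeta(r_1)$ in $C$ and $W''$ of $r_1$ in $W'$ such that $\zeta(W'')\subseteq C'$ and
$$G(z,r)<G(\zeta(r),r)+\Delta(r)\qquad\text{on }C'\times W''.$$
For $r\in W''$, every critical point in $C'$ is then a global minimizer. So the gradient of $G$ along $C$ defines a tame equation method on $C'$ that is exact on $W''$. The previous case gives $\kappa(W)\le\dim C\le\dim Z$.

**Part (i), attainment.** Let $U$ attain $\kappa(W)$ on $W'$. The case $\kappa(W)=0$ is trivial. Otherwise write each row, using repetitions, as
$$\langle u_i,r\rangle=\sum_{\nu=1}^{B_i}\big(r(s_\nu,a_\nu)-r(s_\nu,a'_\nu)\big).$$
Draw $i$ uniformly and label these $B_i$ pairs. Charge $-\log\sigma(z_i)$ if every $a_\nu$ wins, $-\log\sigma(-z_i)$ if every $a'_\nu$ wins, and zero otherwise.

The probabilities of the two unanimous outcomes have ratio $e^{\langle u_i,r\rangle}$. The expected loss is therefore strictly convex, with minimizer $z=Ur$. This state determines $\Gamma(r)$ on $W'$.

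**Part (ii).** Suppose a generic $r$ is a non-isolated point of the analytic set $X_z$. The curve selection lemma gives a nonconstant analytic curve in $X_z$ through $r$. All but countably many of its points are generic, so some embedded sub-arc passes through a generic point. Lemma 8 gives $\kappa(W)\le p-1$, a contradiction.

Thus the generic points of $X_z$ are isolated in it. For fixed $z$ the set $X_z$ is tame, so it has finitely many isolated points. ∎

### A.3 Proof of Corollary 3

**Part (a).** Suppose $\Gamma$ is a function of $Ur$ on an open subset of $W$, where $U$ has fewer than $\dim V$ rows. Take a nonzero $v\in V\cap\ker U$. Then $d\Gamma_rv=0$ on that subset, and on all of $W$ by analyticity.

**Part (b).** Take a countable dense set $Q\subseteq W_0$ of points at which every integer matrix has its largest rank over $W_0$. For each $r\in Q$ and each $U$ with fewer than $p$ rows, fix a nonzero $v_{r,U}\in T_rW_0\cap\ker U$. This vector is tangent to a fiber of $U|_{W_0}$.

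If $\kappa(W_0+u)<p$, then $d\Gamma_{r+u}v_{r,U}=0$ for one of these countably many pairs $(r,U)$. For each pair, the analytic map $d\Gamma\,v_{r,U}$ is not identically zero on $O$, so its zero set is null.

**Part (c).** Since $d\Gamma=\nabla^2\Phi$ is symmetric, an irrelevant $v$ makes $\langle v,\Gamma\rangle$ constant on the ball. For $\theta$ near $\theta_0$, the implicit reward $r_\theta^\beta$ lies in the ball and has RLHF policy $\pi_\theta$. So $\langle v,\mu_{\pi_\theta}\rangle$ is constant near $\theta_0$, and everywhere by analyticity. This contradicts the hypothesis.

Now let $\pi_\theta(a|s)\propto\pi_0(a|s)e^{\langle\theta,\phi(s,a)\rangle}$ and $\theta_0=0$. For almost all features, the within-prompt feature differences span $\mathbb R^d$. The Fisher information is then nonsingular, and $\mathrm{KL}(\pi_\theta\|\pi_0)$ increases along rays from $0$. So Lemma 1(c) applies.

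For almost all features, each prompt also has a unique response $a_s$ that maximizes $\phi_1(s,\cdot)$, and the gaps $g(s,a)=\phi_1(s,a_s)-\phi_1(s,a)$ for $a\ne a_s$ are all distinct. The three-response example has gaps $1$ and $2$.

Suppose $\langle v,\mu_{\pi_\theta}\rangle$ is constant. Along $\theta=(t,0,\dots,0)$, subtract its limit as $t\to\infty$ to get
$$\sum_s\rho(s)\sum_{a\ne a_s}\big(v(s,a)-v(s,a_s)\big)\pi_\theta(a|s)=0.$$
Each $\pi_\theta(a|s)$ here is asymptotic to a positive multiple of $e^{-tg(s,a)}$. The rates are distinct, so every coefficient vanishes. Since $v(s,a_0)=0$, we get $v=0$. ∎

### A.4 Proof of Proposition 4

Direct substitution gives
$$J(\pi;r_\theta^\beta+\delta)-J(\pi_\theta;r_\theta^\beta+\delta)=\langle\mu_\pi-\mu_{\pi_\theta},\delta\rangle-\beta\,\mathrm{KL}(\pi\|\pi_\theta).$$
Thus $\delta\in\mathcal N_\theta$ exactly when $\pi_\theta$ is an RLHF policy for $r^\beta_\theta+\delta$. First-order optimality then gives $A_\theta\delta=0$.

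Because the comparison graphs are connected, the population logistic loss over $\mathbb R^M$ is minimized only at the true reward $r$. That reward is feasible, by taking an RLHF policy $\pi_\theta$ and $\delta=r-r_\theta^\beta$. The minimizers are therefore the feasible pairs with $r_\theta^\beta+\delta=r$, and their policies are exactly the RLHF policies. ∎

### A.5 Proof of Theorem 5

Put $x_j=\sigma(t_j)$ and $f=\sigma^{-1}$. We restrict attention to $x\in[2/3,5/6]^N$. On this interval, for every $i\ge1$,
$$f^{(i)}(x)=(i-1)!\,\big[(1-x)^{-i}-(-x)^{-i}\big]\ge(i-1)!\,3^i/2.\tag{4}$$

Under $r_t$, every BTL probability equals $1/2$, some $x_j$, or some $1-x_j$. So $G(z,r_t)$ is a polynomial of degree at most $B$ in $x$.

By (1), each state $z$ has coefficients $c_j\ge\gamma/N$ such that a unit directional derivative of $J$ at its output equals
$$S_z(x)=\sum_jc_jf(x_j)$$
minus a constant. Wherever $z$ is $\varepsilon$-accurate, $S_z$ therefore lies in a fixed interval of length $2\varepsilon$.

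**Part (i).** Let $k=B+1$. Draw $y^1,\dots,y^k$ independently and uniformly from $[0,1]^N$, and set
$$x_j=\frac23+\frac1{6k}\sum_{i=1}^ky_j^i.$$
A *cylinder intersection* is a set whose indicator is a product of $k$ indicators, the $i$-th of which does not depend on $y^i$.

**Step 1: a small cover.** Let $R_i$ be the operator that sets $y^i=0$. Each monomial of a component $g$ of $G(z,\cdot)$ misses one of the $k$ blocks, so $\prod_i(I-R_i)g=0$. Telescoping gives
$$g=\sum_{i=1}^kg_i,\qquad g_i=R_i\prod_{i'<i}(I-R_{i'})\,g.$$
Here $g_i$ does not depend on $y^i$, and $|g_i|\le2^{k-1}$.

Divide $[-2^{k-1},2^{k-1}]$ into at most $4^k/\eta$ intervals of length at most $\eta/k$. Fixing $z$ and an interval for each of the $kq$ functions $g_i$ defines a cylinder intersection. On it, each component of $G(z,\cdot)$ varies by at most $\eta$.

Keep those cylinder intersections that contain a point with $\|G(z,\cdot)\|_\infty\le\eta$. They cover the sample space, and there are at most $|Z|(4^k/\eta)^{kq}$ of them. Throughout each one, the corresponding state is $\varepsilon$-accurate. Fix one such set $C$, with state $z$.

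**Step 2: Fourier decay.** Applying Cauchy–Schwarz $k$ times (Babai et al., 1992) gives, for every bounded complex function $F$,
$$\big|\mathbb E[\mathbf 1_CF]\big|^{2^k}\le\mathbb E_{y,y'}\prod_{\omega\in\{0,1\}^k}\mathcal C^{|\omega|}F(y^\omega).$$
Here $y'$ is an independent copy of $y$, the point $y^\omega$ takes block $i$ from $y'$ when $\omega_i=1$, and $\mathcal C$ denotes complex conjugation.

For $F=e^{\mathrm i\tau S_z}$, the right side factorizes as $\prod_j\mathbb E\,e^{\mathrm i\tau c_j\Delta}$, where
$$\Delta=\pm(6k)^{-k}\int_{u_1}^{u_1'}\!\!\cdots\int_{u_k}^{u_k'}f^{(k)}\Big(\frac23+\frac{v_1+\dots+v_k}{6k}\Big)\,dv$$
and the $u_i,u_i'$ are independent and uniform on $[0,1]$.

By (4), the derivative $\partial\Delta/\partial u_1'$ is monotone in $u_1'$. Its modulus is at least $a\prod_{i\ge2}|u_i'-u_i|$, where
$$a=\frac{(k-1)!}{2(2k)^k}\ge\frac1{2k(2e)^k}.$$
Van der Corput's lemma states that $|\int_0^1e^{\mathrm i\varphi}|\le3/\min|\varphi'|$ when $\varphi'$ is monotone (Stein, 1993, Chapter VIII). We combine it with $\min(1,b)\le\sqrt b$ and $\mathbb E|u-u'|^{-1/2}=8/3$ to get
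$$\big|\mathbb E\,e^{\mathrm i\lambda\Delta}\big|\le\Big(\frac3{a|\lambda|}\Big)^{1/2}\Big(\frac83\Big)^{k-1}\le\Big(\frac{60^k}{|\lambda|}\Big)^{1/2}.$$
The last step uses $k\le1.5^k$ and $128e/9<40$.

Set $K=N/2^{k+1}\ge4$ and $\tau_0=60^kN/\gamma$. We have shown that
$$\big|\mathbb E[\mathbf 1_Ce^{\mathrm i\tau S_z}]\big|\le\min\big\{1,(\tau_0/|\tau|)^K\big\}.\tag{5}$$

**Step 3: $C$ has small probability.** Let $\ell=\lfloor K\rfloor-1$, so that $K/2\le\ell\le K-1$. By (5) and Fourier inversion, the measure $\Pr(C\cap\{S_z\in\cdot\})$ has a density $\psi$ with $\ell-1$ continuous derivatives, and
$$|\psi^{(\ell-1)}|\le\frac{\tau_0^\ell}{\pi}\Big(\frac1\ell+\frac1{K-\ell}\Big)\le\tau_0^\ell.$$

This density vanishes outside an interval of length $2\varepsilon$. Taylor's theorem at the left endpoint, followed by integration over the interval, gives
$$\Pr(C)\le\frac{(2\varepsilon\tau_0)^\ell}{\ell!}\le\Big(\frac{2e\,\varepsilon\tau_0}{\ell}\Big)^{\ell}\le\Big(\frac{22\cdot120^k\,\varepsilon}{\gamma}\Big)^{\ell}.$$

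If the last base is at least one, the claimed bound is trivial. Otherwise we may replace the exponent by $K/2=N/2^{B+3}$. The sets in the cover have total probability at least one, and taking logarithms proves (i).

**Part (ii).** Each $G(z,\cdot)$ is affine in $x$. So the set $C_z$ of points of the cube at which $z$ is a minimizer is convex. On $[2/3,5/6]$ we have $f''\ge27/4$. For $x,x'\in C_z$, it follows that
$$\frac{27\gamma}{32N}\|x-x'\|^2\le\frac{S_z(x)+S_z(x')}2-S_z\Big(\frac{x+x'}2\Big)\le2\varepsilon.$$

Thus $C_z$ lies in a ball of radius $R$, where $R^2=64N\varepsilon/(27\gamma)$. That ball has volume at most $(2\pi eR^2/N)^{N/2}$, while the cube has volume $6^{-N}$. So $C_z$ occupies at most a fraction $(1500\,\varepsilon/\gamma)^{N/2}$ of the cube. The $|Z|$ sets $C_z$ cover the cube, which proves (ii). ∎
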